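# Data-Independent Convergence of Subspace Clustering with Log-determinant Rank Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The subspace clustering method SCLA of Peng, Kang, Li and Cheng minimizes a non-convex log-determinant objective by an augmented Lagrangian iteration. Its convergence theorem assumes a property of the iterates, concerns only accumulation points, and gives no rate. We prove that the same updates converge to a single stationary point, for all data and initial points, whenever the penalties are nondecreasing, are at least 2, and have non-summable reciprocals. With a fixed penalty and the usual zero initialization, an $\epsilon$-stationary point is found in $O(1/\epsilon)$ iterations, with a constant independent of the data matrix. We prove a matching lower bound. We also determine exactly the model parameters for which all stationary points are global minimizers, and obtain a data-independent linear rate in the interior of that region. For zero-initialized runs in which the sparse term stays zero, we identify the limit and show that it is a strict local minimizer outside explicit degenerate cases.

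**Keywords:** Subspace clustering, rank approximation, non-convex ADMM, iteration complexity

## 1. INTRODUCTION

Subspace clustering groups the columns of a data matrix $A\in\mathbb R^{d\times n}$ according to the low-dimensional subspaces near which they lie. Low-rank methods do so by learning a coefficient matrix $X$ that expresses each point through the others. Peng, Kang, Li and Cheng [17] measure the rank of $X$ by $F(X)=\log\det(I+X^TX)$ and minimize

$$G(X,S,B)=F(X)+\alpha\|S\|_l+\beta\|A-B-S\|^2+\gamma\|B-BX\|^2. \tag{1}$$

Here $\alpha,\beta,\gamma>0$, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_l$ is the $\ell_1$ or $\ell_{2,1}$ norm. Their method, SCLA, is an alternating direction method of multipliers (ADMM) with an auxiliary variable $Y=I-X$ and penalties $\rho_k$.

The convergence theorem of [17] assumes that $\rho_k(Y_{k+1}-Y_k)\to0$. This quantity is essentially the stationarity residual. That paper also leaves the rate open, and reports without proof that the limits are local minima. General ADMM theory can remove the assumption on the iterates, but its usual penalty condition grows with the size of the data. We avoid this by charging all errors to the curvature of $F$, which is bounded by absolute constants.

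Our contributions are the following.

- For nondecreasing penalties $\rho_k\ge2$ with $\sum1/\rho_k=\infty$, the whole sequence converges to a stationary point, with no assumption on the iterates (Theorem 3.2).
- For a fixed penalty and zero initialization, the smallest residual in $K$ iterations is $O(1/K)$ uniformly over all $A\in\mathbb R^{d\times n}$ (Theorem 3.2). This order is optimal for the algorithm, in particular at the parameters used for motion segmentation in [17] (Theorem 3.3).
- All stationary points are global minimizers, for all data, exactly when $\alpha>c_1\sqrt\gamma$ and $\beta\ge c_2\gamma$, where $c_1\approx0.632$ and $c_2\approx0.375$. With strict inequalities, a fixed penalty gives a linear rate uniformly in $A$ (Theorem 4.1).
- If the sparse term stays zero, the zero initialization leads to a strict local minimizer outside explicit degenerate cases. For such runs the condition $\sum1/\rho_k=\infty$ is necessary for every individual data matrix (Theorem 4.2).

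Section 2 reviews earlier work. Section 3 contains the convergence and complexity analysis, Section 4 studies the minimality of the limit, and Section 5 concludes.

## 2. RELATED WORK

Model (1) is modeled on low rank subspace clustering. For that nuclear norm model without gross errors, Vidal and Favaro [19] found the solution by thresholding singular values; the function $T$ below is the counterpart of their thresholding equation. An ADMM for a related non-convex model is analyzed in [9], and subsequential convergence for another rank surrogate is studied in [11]. We now describe the three lines of work closest to ours.

### 2.1 The Convergence Theorem for SCLA

Theorem 3.4 of [17] assumes

$$\sum\rho_{k+1}/\rho_k^2<\infty,\qquad\sum1/\rho_k<\infty,\qquad\rho_k(Y_{k+1}-Y_k)\to0. \tag{2}$$

It concludes that accumulation points exist and are stationary. Proposition 3.1 strengthens this statement, and Theorem 4.2 gives a range of parameters in which the last condition fails for every $A$.

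### 2.2 Non-convex ADMM

The standard analyses [2, 5, 7, 8, 20] control the multiplier through the smoothness of the last block, and need a penalty that dominates the corresponding Lipschitz constant. For SCLA this constant is $2\gamma\|B_k\|_2^2$, where $\|\cdot\|_2$ is the spectral norm, and the zero initialization gives $B_1=A$. Lin, Yang, Chen and Ma [14] recently removed last-block smoothness for a two-block composite model. They obtain $O(\epsilon^{-2})$ complexity above a problem-dependent penalty threshold, as well as Kurdyka–Łojasiewicz rates with trajectory-dependent constants.

For Douglas–Rachford splitting of two fixed functions, thresholds depending on the smooth function alone are known [18]. In SCLA the second function changes with $B_k$. Non-summable reciprocal penalties appear in the analysis of penalty methods in [15]. The second-order guarantees in [6, 13] concern variants of ADMM and use random initialization.

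### 2.3 Length of Descent Trajectories

D'Acunto and Kurdyka [3] bound the lengths of continuous gradient trajectories uniformly over a definable family, using a curve of points of least slope. Josz [10] obtains discrete length bounds and an $o(1/k)$ residual for gradient descent on a fixed definable function. Lemma 3.2 is an adaptation of these ideas. What makes it applicable to SCLA over an unbounded set of data is the descent inequality of Theorem 3.1.

## 3. FORMULATION AND OPTIMIZATION

### 3.1 Properties of the Log-determinant Function

Let $f(x)=\log(1+x^2)$, so that $|f'|\le1$ and $-1/4\le f''\le2$. If $X=U\Sigma V^T$ is an SVD, then

$$\nabla F(X)=Uf'(\Sigma)V^T=2X(I+X^TX)^{-1}.$$

Summing an even convex function over the singular values gives a convex matrix function [12]. Hence

$$\|\nabla F\|_2\le1,\qquad-\tfrac14I\preceq\nabla^2F\preceq2I. \tag{3}$$

We write $\widehat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. Applying an odd function to $\widehat X$ amounts to applying it to the singular values of $X$.

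**LEMMA 3.1.** *Let $M$ be symmetric with $0\preceq M\preceq I$. The equation $I-Z=M(I-Z+\nabla F(Z))$ has the unique solution $Z=m^{-1}(M)$, where $m(x)=(1-x)/(1-x+f'(x))$ is a decreasing bijection of $[0,1]$.*

PROOF. Put $Y=I-Z$, $P=\nabla F(Z)$ and $W=Y+P$. Both $Y^TP=W^TM(I-M)W$ and $Z^TP$ are symmetric positive semidefinite, and so is their sum $P$. Since $P$ and $Z$ have the same polar factor, $Z$ is symmetric positive semidefinite. Now $Y^TP\succeq0$ places its eigenvalues in $[0,1]$. Thus $W$ is invertible and $M=m(Z)$. The converse follows by substitution. □

### 3.2 A Reduced Formulation

Let $h(R)=\min_S\{\alpha\|S\|_l+\beta\|R-S\|^2\}$. The minimizer $\mathcal S(R)$ is entrywise or columnwise shrinkage, which is nonexpansive. The function $h$ is convex, coercive and $C^1$, with $\nabla h(R)=2\beta(R-\mathcal S(R))$.

Let $\|\cdot\|_{l^*}$ be the dual norm of $\|\cdot\|_l$; it is at most $\|\cdot\|_2$. We have $\mathcal S(R)=0$ exactly when $2\beta\|R\|_{l^*}\le\alpha$, and otherwise $\|\nabla h(R)\|_{l^*}=\alpha$. Define

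$$g(Z,B)=F(Z)+h(A-B)+\gamma\|B(I-Z)\|^2. \tag{4}$$

The stationary points of (1) are the triples $(Z,\mathcal S(A-B),B)$ with $\nabla g(Z,B)=0$. At any triple of this form, $\operatorname{dist}(0,\partial G)\le\|\nabla g\|$.

Apply Lemma 3.1 with $M=(I+2\gamma B^TB)^{-1}$. It shows that the only critical point of $g(\cdot,B)$, and hence its minimizer, is

$$\bar Z(B)=I-y\big((B^TB)^{1/2}\big), \tag{5}$$

where $y(b)\in(0,1]$ solves $f'(1-y)=2\gamma b^2y$. In particular, $I-\bar Z(B)$ is invertible. Put $\kappa=\gamma/\beta$ and define the smooth odd functions

$$\psi(b)=2\gamma b\,y(b)^2,\qquad T(b)=b+\frac{\psi(b)}{2\beta}=b\,(1+\kappa y(b)^2).$$

With $x=1-y(b)$ we have $\gamma b^2=x/((1+x^2)(1-x))$. It follows that

$$\psi^2=4\gamma\frac{x(1-x)^3}{1+x^2},\qquad\psi'=-2\gamma\frac{(1-x)^2(2x^3+x^2+4x-1)}{2x^3-x^2+1}. \tag{6}$$

Accordingly, set

$$c_1=2\max_{[0,1]}\sqrt{\frac{x(1-x)^3}{1+x^2}},\qquad c_2=\max_{[0,1]}\frac{(1-x)^2(2x^3+x^2+4x-1)}{2x^3-x^2+1}.$$

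On $[0,\infty)$, $\psi$ increases strictly to its maximum $c_1\sqrt\gamma$ and then decreases. Moreover, $\min T'=1-c_2\kappa$ and $T'$ has finitely many zeros. So $T$ is strictly increasing when $\beta\ge c_2\gamma$.

### 3.3 Optimization Algorithm

Write $\tau_k=1/\rho_k$, $t_k=\sum_{i<k}\tau_i$ and $Q_k=2\gamma B_k^TB_k$. The updates derived in [17, Section 3.3] are

$$\begin{aligned}
X_{k+1}&\in\arg\min_X\ F(X)+\tfrac{\rho_k}2\|X-I+Y_k+\tau_k\Lambda_k\|^2,\\
B_{k+1}&=(A-S_k)(I+\kappa Y_kY_k^T)^{-1},\qquad S_{k+1}=\mathcal S(A-B_{k+1}),\\
Y_{k+1}&=(I+\tau_kQ_{k+1})^{-1}(I-X_{k+1}-\tau_k\Lambda_k),\\
\Lambda_{k+1}&=\Lambda_k+\rho_k(Y_{k+1}-I+X_{k+1}).
\end{aligned}$$

For $k\ge1$ they give $S_k=\mathcal S(A-B_k)$ and $\Lambda_k=-Q_kY_k$. The *zero initialization* $Y_0=S_0=\Lambda_0=0$ of [17] satisfies these relations with $B_0=A$. For any other initialization we discard the first iteration, so that they hold for all $k\ge0$.

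Put $Z_k=I-Y_k$, $D_k=Z_{k+1}-Z_k$ and $P_k=\nabla F(X_k)$. The optimality conditions give

$$P_{k+1}+\Lambda_k=\rho_k(Z_k-X_{k+1}),\qquad P_{k+1}+\Lambda_{k+1}=-\rho_kD_k, \tag{7}$$

$$(I+\tau_kQ_{k+1})Y_{k+1}=Y_k+\tau_kP_{k+1}. \tag{8}$$

We measure progress by $g_k=g(Z_k,B_k)$ and the residual $\varepsilon_k=\|\nabla g(Z_k,B_k)\|$. The two components of this gradient are denoted by

$$s_k=\nabla F(Z_k)+\Lambda_k,\qquad r_k=\nabla_Bg(Z_k,B_k).$$

**DEFINITION 3.1.** *The penalties are admissible if $2\le\rho_0\le\rho_1\le\cdots$. The energy is $E_k=g_k+\frac{\tau_k}2\|s_k\|^2$.*

### 3.4 Theoretical Convergence Analysis

We first establish descent and boundedness, and then convergence.

**THEOREM 3.1.** *For admissible penalties,*

$$g_{k+1}+\frac{\tau_k}2\|s_{k+1}\|^2+\frac{\rho_k}8\|D_k\|^2+\frac{\|r_k\|^2}{4(\beta+\gamma\|Y_k\|_2^2)}\le g_k+\frac{\tau_k}3\|s_k\|^2. \tag{9}$$

*In particular, $E_k$ is nonincreasing. Also $\|X_{k+1}-Z_k\|\le\|s_k\|$. Under the zero initialization, $E_0<n$ and $\|Y_k\|_2\le2$ for all $k$.*

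PROOF. Drop the index $k$ and mark index $k+1$ by $+$. The $B$-step minimizes a quadratic with gradient $r$ at $B$ and Hessian at most $2(\beta+\gamma\|Y\|_2^2)I$. Together with the $S$-step, this gives

$$g(Z,B^+)\le g(Z,B)-\frac{\|r\|^2}{4(\beta+\gamma\|Y\|_2^2)}. \tag{10}$$

Let $\delta=\nabla F(Z)-P^+$. Then $\delta=\mathcal C(Z-X^+)$, where $\mathcal C$ is an average of Hessians of $F$, and (7) gives $s=(\mathcal C+\rho I)(Z-X^+)$. By (3), $\|Z-X^+\|\le\|s\|$ and

$$\|\delta\|^2\le\frac{4\|s\|^2}{(\rho+2)^2}\le\frac\tau2\|s\|^2. \tag{11}$$

The function $\|\cdot\|^2-F$ is convex with a $9/4$-Lipschitz gradient. Let $u=2D-\nabla F(Z^+)+\nabla F(Z)$ be the increment of that gradient. The standard inequalities for smooth convex functions [16, Theorem 2.1.5] read

$$F(Z^+)-F(Z)\le\langle\nabla F(Z),D\rangle+\|D\|^2-\tfrac29\|u\|^2,\qquad0\le\langle u,D\rangle-\tfrac49\|u\|^2.$$

By convexity, $\gamma\|B^+Y^+\|^2-\gamma\|B^+Y\|^2\le\langle\Lambda^+,D\rangle$. Adding these three inequalities and using (7) yields

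$$g(Z^+,B^+)-g(Z,B^+)\le\langle\delta+u,D\rangle-(\rho-1)\|D\|^2-\tfrac23\|u\|^2.$$

Again by (7), $s^+=\delta-u-(\rho-2)D$. The Cauchy–Schwarz inequality with weights $2$ and $\rho-2$ gives

$$\tfrac\tau2\|s^+\|^2\le\tfrac14\|\delta-u\|^2+\tfrac{\rho-2}2\|D\|^2.$$

Add the last two displays. Using $\langle\delta+u,D\rangle\le\frac34\|D\|^2+\frac13\|\delta+u\|^2$ and the parallelogram law, we obtain

$$g(Z^+,B^+)-g(Z,B^+)+\tfrac\tau2\|s^+\|^2\le\tfrac23\|\delta\|^2-\left(\tfrac\rho2-\tfrac34\right)\|D\|^2.$$

Since $\rho/2-3/4\ge\rho/8$, (10) and (11) prove (9).

Under the zero initialization, $E_0=n\log2+n\tau_0/2<n$. We show by induction that $W_k=(I+\tau_kQ_k)Y_k$ satisfies $\|W_k\|_2\le2$, which implies $\|Y_k\|_2\le2$. We have $W_0=0$. Put

$$V=I-X^+-\tau P^+,\qquad V'=I-X^++\tau P^+.$$

By (7), $V=(I-\tau Q)(I+\tau Q)^{-1}W$, so $\|V\|_2\le2$. By (8), $(I+\tau Q^+)Y^+=(W+V')/2$. As $\tau^+\le\tau$, it suffices to prove $\|V'\|_2\le2$.

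Suppose that $\sigma=\|V'\|_2>2$, and take a unit vector $z$ with $\widehat{V'}z=\sigma z$. Let $\nu$ be the spectral probability measure of $\widehat{X^+}$ at $z$. Since $\|\widehat Iz\|=1$,

$$\int(\sigma+x-\tau f'(x))^2\,d\nu(x)=1.$$

We claim that for every real $x$,

$$(\sigma^2-1)f'(x)\le(\sigma+x-\tau f'(x))^2-1. \tag{12}$$

For $x\ge0$ this follows from $f'\le1$ and $\tau f'(x)\le x$. For $x<0$ we need only consider the case of a negative right side. Then $1\le|x|\le\sigma+3/2$, so

$$|f'(x)|\ge\frac2{\sigma+5/2}\ge\frac1{\sigma^2-1},$$

and the left side is at most $-1$. This proves (12).

Integrating (12) gives $\int f'\,d\nu\le0$. Hence $\|V\|_2\ge z^T\widehat Vz=\sigma-2\tau\int f'\,d\nu\ge\sigma$, a contradiction. □

Below, *definable* refers to the real exponential field, which is o-minimal [21]. The function $g$ is definable jointly in $(A,Z,B)$. We use three standard facts [4].

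- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is $C^1$, and constant or strictly monotone, on each interval complementary to some finite set.
- The sets in a definable family of finite sets have bounded cardinality.

**LEMMA 3.2.** *Let $\{\varphi_A\}$ be a definable family of $C^1$ functions on $\mathbb R^N$, and let $\mathcal K$ be a compact box. There is a constant $C$, independent of $A$, with the following property. If $w_k\in\mathcal K$, $\mu_k>0$,*

$$\nu_k\ge\max\{\|\nabla\varphi_A(w_k)\|,\|\nabla\varphi_A(w_{k+1})\|\}\quad\text{and}\quad\varphi_A(w_k)-\varphi_A(w_{k+1})\ge\mu_k\nu_k^2,$$

*then $\sum\mu_k\nu_k\le C(1+\sup\mu_k\nu_k)$.*

PROOF. For $t$ in the interval $\varphi_A(\mathcal K)$, select definably a minimizer $c_A(t)$ of $\|\nabla\varphi_A\|$ on $\mathcal K\cap\{\varphi_A=t\}$. Let $m_A(t)$ be the minimum. There is a $p$, independent of $A$, such that deleting at most $p$ points leaves at most $p$ open intervals on which $m_A$ and all coordinates of $c_A$ are $C^1$ and monotone.

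Differentiating $\varphi_A(c_A(t))=t$ gives $1\le m_A\|c_A'\|$. Therefore

$$\int\frac{dt}{m_A(t)}\le pN\operatorname{diam}\mathcal K.$$

Ignore the steps with $\nu_k=0$. The remaining intervals $J_k=[\varphi_A(w_{k+1}),\varphi_A(w_k)]$ have positive lengths and disjoint interiors, so at most $2p$ of them contain a deleted point. On each of the others, monotonicity gives $m_A\le\nu_k$. Hence $\mu_k\nu_k\le|J_k|/\nu_k\le\int_{J_k}dt/m_A$. Summing proves the lemma. □

**THEOREM 3.2.** *Let the penalties be admissible, and let $A,\alpha,\beta,\gamma$ be arbitrary.*

*(a) Under the zero initialization, $\sum_k\tau_k\varepsilon_k^2\le n\max\{6,\,2\beta+8\gamma\}$.*

*(b) For every $\bar E$ there is a constant $C=C(d,n,\alpha,\beta,\gamma,\bar E)$, independent of $A$ and of the penalties, such that $E_0\le\bar E$ implies*

$$\sum_k\big(\tau_k\varepsilon_k+\|D_k\|\big)\le C,\qquad\text{and hence}\qquad\min_{k<K}\varepsilon_k\le\frac C{t_K}. \tag{13}$$

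*For the zero initialization one may take $\bar E=n$.*

*(c) If $\sum\tau_k=\infty$, then from every initial point $(X_k,S_k,B_k,Y_k,\Lambda_k)$ converges. The limit of $(X_k,S_k,B_k)$ is a stationary point of (1), and $\rho_k(Y_{k+1}-Y_k)\to0$.*

PROOF. By (9),

$$E_k-E_{k+1}\ge\frac{\tau_k}6\|s_k\|^2+\frac{\|r_k\|^2}{4(\beta+\gamma\|Y_k\|_2^2)}. \tag{14}$$

Summing and using $E_0<n$, $\|Y_k\|_2\le2$ and $2\tau_k\le1$ proves (a).

For (b), put $R_k=A-B_k$. Since $F(Z_k)+h(R_k)\le\bar E$, the pair $(Z_k,R_k)$ stays in a compact set independent of $A$. Choose $\eta>0$, independent of $A$, such that the last term of (14) is at least $2\eta\|r_k\|^2$. Define

$$\varphi_A(Z,R,\zeta,\zeta')=g(Z,A-R)+\zeta^2-\zeta'^2,$$

$$w_k=\Big(Z_k,\ R_k,\ \sqrt{5\tau_k/12}\,\|s_k\|,\ \sqrt\eta\,\|r_k\|\Big).$$

The last two coordinates of $w_k$ are at most $\sqrt{\bar E}$, so all $w_k$ lie in one box. Also $|\varphi_A(w_k)|\le\bar E$ and $\|\nabla\varphi_A(w_k)\|\le C_1\varepsilon_k$. Inequality (9) gives

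$$\varphi_A(w_k)-\varphi_A(w_{k+1})\ge\frac{\tau_k}{12}\big(\|s_k\|^2+\|s_{k+1}\|^2\big)+\eta\big(\|r_k\|^2+\|r_{k+1}\|^2\big)+\frac{\rho_k}8\|D_k\|^2.$$

Thus Lemma 3.2 applies with $\nu_k=C_1(\varepsilon_k+\varepsilon_{k+1})+\rho_k\|D_k\|$ and $\mu_k=c\tau_k$. Here $C_1$ and $c\in(0,1]$ depend only on $\eta$. Finally $(\mu_k\nu_k)^2\le2\bar E\mu_k\le\bar E$, and (13) follows.

For (c), (13) shows that $Z_k\to Z^*$ and $\liminf\varepsilon_k=0$. So some cluster point $B^*$ of $B_k$ satisfies $\nabla g(Z^*,B^*)=0$. By (5), $Y^*=I-Z^*$ is invertible. The equation $\nabla_Bg=0$ says that $B^*$ is a fixed point of

$$B\mapsto(A-\mathcal S(A-B))(I+\kappa Y^*Y^{*T})^{-1}.$$

This map is a contraction, with some factor $q<1$. Therefore

$$\|B_{k+1}-B^*\|\le q\|B_k-B^*\|+O(\|Y_k-Y^*\|),$$

and $B_k\to B^*$. It follows that $S_k$ and $\Lambda_k$ converge, that $s_k\to0$, and that $X_k\to Z^*$. The last assertion follows from (7). □

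Summable penalties can be treated without admissibility.

**PROPOSITION 3.1.** *For any positive penalties with $\sum\tau_k<\infty$, the sequences $X_k$ and $Y_k$ converge. Moreover, $\rho_k(Y_{k+1}-Y_k)\to0$ if and only if $(X_k,S_k,B_k)$ converges to a stationary point of (1).*

PROOF. Let $H_k=g_k-F(Z_k)\ge0$. By (10), convexity, (7) and (3),

$$H_{k+1}-H_k+\frac{\|r_k\|^2}{4(\beta+\gamma\|Y_k\|_2^2)}\le-\langle P_{k+1},D_k\rangle-\rho_k\|D_k\|^2\le\frac{n\tau_k}4. \tag{15}$$

Hence $B_k$, $B_kY_k$ and $\Lambda_k$ are bounded. By (7), $D_k$ and $X_{k+1}-Z_k$ are $O(\tau_k)$, so $X_k$ and $Z_k$ have a common limit. Now (15) gives $r_k\to0$, and (7) gives $\rho_k(Y_{k+1}-Y_k)=s_{k+1}+o(1)$. The condition in question is thus equivalent to $\varepsilon_k\to0$. If it holds, the contraction argument of Theorem 3.2(c) gives convergence. The converse follows by continuity. □

### 3.5 Computational Cost and a Matching Lower Bound

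An iteration costs $O(n^3+dn^2)$ operations [17]. With bounded admissible penalties and zero initialization, (13) gives $\varepsilon_k\le\epsilon$ within $O(1/\epsilon)$ iterations, uniformly in $A$.

The same is true for the schedule $1.1^k$ of [17], once it is capped at any value $\bar\rho\ge2$. Indeed, (8) gives $\|Y_k\|_2\le t_k$, and (15) gives $H_k\le nt_k/4$. Together with (7), these bound $E_8$ independently of $A$, and the penalties are admissible from $k=8$ on.

The next theorem shows that the order $1/\epsilon$ cannot be improved. Its hypotheses hold for the motion segmentation parameters $\alpha\in\{0.2,1\}$, $\beta=150$, $\gamma=50$ of [17].

**THEOREM 3.3.** *Let $\alpha<c_1\sqrt{\gamma/2}$, $\beta\ge c_2\gamma$ and $\rho_k=\rho\ge2$. Use the zero initialization and either norm. There is a $c>0$ such that, for every sufficiently large $K$, some $A\in\mathbb R^{2\times2}$ gives $\min_{k\le K}\varepsilon_k\ge c/K$.*

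PROOF. Let $b_1$ maximize $\psi$, and put $a=T(b_1)$. With $e_1,e_2$ the standard basis, take

$$p=(\cos\theta,\sin\theta)^T,\qquad v=(\sin\theta,-\cos\theta)^T,\qquad A=Ne_1p^T+ae_2v^T.$$

For large $N$ and $\theta$ near $\pi/4$, the iterates will enter an almost flat valley and drift along it.

*Step 1: the limit $N\to\infty$.* Call a matrix diagonal if it is diagonal in the basis $(p,v)$. We claim that, for fixed $k$ and $\theta$, $\Lambda_k$ has a diagonal limit and

$$Y_k\to y_kvv^T,\qquad B_k-Ne_1p^T\to e_2(\xi_kv+\eta_kp)^T,\qquad NY_k^Tp\to0. \tag{16}$$

All these limits are continuous in $\theta$.

The claim holds for $k=0$. Assume it for $k$. For either norm, $S_k\to e_2\sigma_k^T$, where $\sigma_k$ is the entrywise shrinkage of $(a-\xi_k)v-\eta_kp$. Because $NY_k^Tp\to0$, the $B$-step gives the middle limit in (16) at $k+1$, with

$$\xi_{k+1}=\frac{a-v^T\sigma_k}{1+\kappa y_k^2},\qquad\eta_{k+1}=-p^T\sigma_k. \tag{17}$$

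The entries of $Q=Q_{k+1}$ then satisfy $p^TQp\sim2\gamma N^2$, $p^TQv=o(N)$ and $v^TQv\to2\gamma\xi_{k+1}^2$. Hence

$$(I+\tau Q)^{-1}\to\frac{vv^T}{1+2\tau\gamma\xi_{k+1}^2}.$$

The $X$-step is continuous and preserves diagonal matrices. So (8) and (7) give the required limits of $Y_{k+1}$ and $\Lambda_{k+1}$. Boundedness of $p^T\Lambda_{k+1}=-2\gamma(B_{k+1}p)^TB_{k+1}Y_{k+1}$ forces $e_1^TB_{k+1}Y_{k+1}=O(1/N)$. Thus $NY_{k+1}^Tp\to0$, which completes the induction.

Put $h_1(z)=h(e_2z^T)$ and

$$\Gamma_\theta(y,\xi,\eta)=\log2+f(1-y)+\gamma\xi^2y^2+h_1\big((a-\xi)v-\eta p\big).$$

By (16), $g_k\to\Gamma_\theta(y_k,\xi_k,\eta_k)$. The quantities $-v^Ts_kv$, $e_2^Tr_kv$ and $e_2^Tr_kp$ tend to the three partial derivatives of $\Gamma_\theta$. Also $\varepsilon_k$ and $E_k$ have limits $\tilde\varepsilon_k$ and $\tilde E_k$ that are continuous in $\theta$. At $(y_k,\xi_k,\eta_k)$ we have $\tilde\varepsilon_k\ge\|\nabla\Gamma_\theta\|$ and $\tilde E_k\ge\Gamma_\theta$. By Theorems 3.1 and 3.2(a), $\tilde E_k$ is nonincreasing and $\tilde\varepsilon_k\to0$.

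*Step 2: the angle $\theta=\pi/4$.* Here (17) gives $\eta_k=0$ for all $k$. At a critical point of the coercive function $\Gamma_{\pi/4}(\cdot,\cdot,0)$ we have $y=y(\xi)$, and $\psi(\xi)$ equals $2\beta(a-\xi)$ clipped to $[-\sqrt2\alpha,\sqrt2\alpha]$.

If no clipping occurs, then $T(\xi)=a$ and $\xi=b_1$, contradicting $\psi(b_1)>\sqrt2\alpha$. Clipping from below would give both $\xi>a>0$ and $\psi(\xi)<0$, which is impossible. Therefore

$$\psi(\xi)=\sqrt2\alpha<2\beta(a-\xi). \tag{18}$$

This forces $T(\xi)<a$, so $0<\xi<b_1$, and it determines a unique $\xi=\xi^*$.

The function $\Gamma_{\pi/4}$ is even and convex in $\eta$. Hence all its minimizers have $\xi=\xi^*$, and $\tilde E_k\to\min\Gamma_{\pi/4}$.

*Step 3: nearby angles.* By (18), there is a $\delta>0$ such that $\nabla h_1=\alpha(1,-1)^T$ whenever $|\xi-\xi^*|$, $|\eta|$ and $|\theta-\pi/4|$ are all less than $\delta$. Put $\zeta=\alpha|\cos\theta-\sin\theta|$. At any iterate in this region,

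$$\tilde\varepsilon_k\ge|\partial_\eta\Gamma_\theta|=\zeta,\qquad|\eta_{k+1}-\eta_k|=\zeta/(2\beta). \tag{19}$$

The functions $\Gamma_\theta$ are uniformly coercive. So there is a $\delta'>0$ such that, for $\theta$ near $\pi/4$, the inequality $\Gamma_\theta<\min\Gamma_{\pi/4}+\delta'$ forces $|\xi-\xi^*|<\delta$. Fix $k_0$ with $\tilde E_{k_0}<\min\Gamma_{\pi/4}+\delta'$ at $\theta=\pi/4$.

For nearby $\theta$ this inequality persists, and $|\eta_k|<\delta/2$ for $k\le k_0$. Thus $|\xi_k-\xi^*|<\delta$ for all $k\ge k_0$. By (19), $\tilde\varepsilon_k\ge\zeta$ for $k_0\le k\le\beta\delta/\zeta$.

For each $k<k_0$, at $\theta=\pi/4$ we have either $\tilde\varepsilon_k>0$ or $\xi_k=\xi^*$. Continuity in the first case, and (19) in the second, give $\tilde\varepsilon_k\ge\zeta$ for nearby $\theta$.

Given a large $K$, choose $\theta$ near $\pi/4$ with $\zeta=\beta\delta/K$. Then choose $N$ so large that $\varepsilon_k\ge\zeta/2$ for all $k\le K$. □

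## 4. GLOBAL AND LOCAL MINIMALITY OF THE LIMIT

To examine the limit, we eliminate $Z$. Define

$$\Psi(B)=\min_Z\{F(Z)+\gamma\|B(I-Z)\|^2\},$$

$$\Phi(B)=\Psi(B)+h(A-B),\qquad\Phi_0(B)=\Psi(B)+\beta\|A-B\|^2.$$

We write $\psi(B)$ and $T(B)$ for the result of applying these functions to the singular values of $B$. The divided difference of $T$ is denoted by $T[\lambda,\lambda']$, with $T[\lambda,\lambda]=T'(\lambda)$.

**LEMMA 4.1.** *At $(\bar Z(B),B)$ we have $\nabla^2_{ZZ}g\succeq I$. The function $\Psi$ is smooth, with $\nabla\Psi(B)=\psi(B)$. Moreover, $\nabla^2\Phi_0(B)\succeq2\beta\min T[\lambda,\lambda']\,I$, where $\lambda,\lambda'$ range over the eigenvalues of $\widehat B$.*

PROOF. Work in an eigenbasis of $B^TB$, so that $\bar Z=\operatorname{diag}(x_i)$ with $0\le x_i<1$. Differentiating $2Z(I+Z^TZ)^{-1}$ gives

$$\nabla^2_{ZZ}g[H,H]=\sum_{i,j}\left(\frac{2(H_{ij}^2-x_ix_jH_{ij}H_{ji})}{(1+x_i^2)(1+x_j^2)}+\frac{f'(x_i)}{1-x_i}H_{ij}^2\right).$$

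Use $2H_{ij}H_{ji}\le H_{ij}^2+H_{ji}^2$. The resulting coefficient of $H_{ij}^2$ is at least

$$\frac{1-x_i}{1+x_i^2}+\frac{2x_i}{1+x_i^2}\ge1.$$

So $\bar Z$ is smooth by the implicit function theorem, and $\nabla\Psi=2\gamma B(I-\bar Z)^2=\psi(B)$. Hence $\nabla\Phi_0=2\beta(T(B)-A)$. By the Daleckii–Krein formula [1, Theorem V.3.3], the derivative of $T$ at $\widehat B$ acts in an eigenbasis by entrywise multiplication with the divided differences. This gives the last bound. □

**THEOREM 4.1.** *Every stationary point of (1) is a global minimizer, for all $d,n,A$, if and only if*

$$\alpha>c_1\sqrt\gamma\quad\text{and}\quad\beta\ge c_2\gamma.$$

*In that case the stationary point is unique. If in addition $\beta>c_2\gamma$, the penalties are admissible and $E_0\le\bar E$, then*

$$g_k-\min G\le\bar E\,e^{-ct_k}\quad\text{for all }k,$$

*where $c>0$ is independent of $A$ and of the penalties.*

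PROOF. At a stationary point, $\nabla h(A-B)=\psi(B)$ has spectral norm at most $c_1\sqrt\gamma$. If $\alpha>c_1\sqrt\gamma$, it follows that $S=0$ and $T(B)=A$. If also $\beta\ge c_2\gamma$, then $T$ is injective, so $B$ and $Z=\bar Z(B)$ are determined. By coercivity, this point is the global minimizer.

For necessity take $d=n=1$. If $\alpha\le c_1\sqrt\gamma$, choose $B$ with $\psi(B)=\alpha$. Then $(\bar Z(B),B)$ is stationary for all large $A$, and its value eventually exceeds $g(1,A)=\log2$. If $\alpha>c_1\sqrt\gamma$ but $\beta<c_2\gamma$, choose $B$ with $T'(B)<0$ and put $A=T(B)$. This gives a stationary point with $\Phi''(B)<0$.

For the rate we prove that

$$g-\min g\le C\|\nabla g\|^2\quad\text{on }\{g\le\bar E\}, \tag{20}$$

where all constants are independent of $A$. It suffices to treat points with $\|\nabla g\|$ below a uniform threshold. Put $s=\nabla_Zg$, $Q=2\gamma B^TB$, $M=(I+Q)^{-1}$ and $\Delta=Z-\bar Z(B)$. Then

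$$Ms=M(I-Z+\nabla F(Z))-(I-Z).$$

The pairs $(Z,M)$ lie in a compact set independent of $A$. Lemma 3.1 and compactness therefore show that $\Delta\to0$ uniformly as $s\to0$.

For small $s$, Lemma 4.1 and uniform continuity of $\nabla^2F$ give $\nabla^2_{ZZ}g\succeq\frac34I$ on the segment from $\bar Z$ to $Z$. By (3), also $\nabla^2_{ZZ}g[\Delta,\Delta]\ge2\gamma\|B\Delta\|^2-\frac14\|\Delta\|^2$. Averaging these two bounds gives

$$\tfrac14\|\Delta\|^2+\gamma\|B\Delta\|^2\le\langle s,\Delta\rangle.$$

Thus $\|\Delta\|+\|B\Delta\|\le C\|s\|$. By convexity on the segment, $g-\Phi(B)\le\langle s,\Delta\rangle\le4\|s\|^2$. Moreover,

$$\nabla_Bg-\nabla\Phi=-2\gamma\big(B\Delta(I-Z)^T+B(I-\bar Z)\Delta^T\big).$$

Since $\gamma\|B(I-\bar Z)\|^2\le\bar E$, we obtain $\|\nabla\Phi(B)\|\le C\|\nabla g\|$.

For small $\|\nabla g\|$ it follows that $\|\nabla h(A-B)\|_2<\alpha$. Then $\Phi$ and $\Phi_0$ have the same value and gradient at $B$, as they do at the minimizer. By Lemma 4.1, $\Phi_0$ is $2(\beta-c_2\gamma)$-strongly convex. Hence $\Phi(B)-\min g\le C\|\nabla\Phi(B)\|^2$, which proves (20).

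Finally, (20) and (14) give $E_k-E_{k+1}\ge c\tau_k(E_k-\min g)$. Iterating this inequality completes the proof. □

We next consider runs in which the sparse term stays zero. A vanishing sparse term is reported in [17] for the $\ell_1$ model on the Extended Yale B data. No relation between $\beta$ and $\gamma$ is assumed now, so (1) may have many stationary points.

**THEOREM 4.2.** *Use the zero initialization and admissible penalties. Suppose that $S_k=0$ for all $k$; this holds for every $A$ if $\alpha>c_1\sqrt\gamma$.*

*(a) If $\sum\tau_k<\infty$, the iterates converge to a non-stationary point, and the last condition of (2) fails.*

*(b) If $\sum\tau_k=\infty$, the limit $B^*$ is obtained from $A$ by replacing each singular value $a$ with the largest solution $b(a)$ of $T(b)=a$.*

*(c) In case (b), suppose that no singular value of $A$ is among the finitely many critical values of $T$. Suppose also that $2\beta\|A-B^*\|_{l^*}\ne\alpha$, which is automatic if $\alpha>c_1\sqrt\gamma$. Then the limit is a strict local minimizer of (1), and the distance to it is $O(e^{-ct_k})$ for some $c>0$ depending on $A$.*

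PROOF. As long as $S_k=0$, the matrices $X_k$, $Y_k$ and $\Lambda_k$ are diagonal in an eigenbasis of $A^TA$. Fix an eigenvalue $a^2$, with $a\ge0$. Let $x_k$, $y_k$ and $-\lambda_k$ be the corresponding entries, and put $q(y)=2\gamma a^2/(1+\kappa y^2)^2$. Then $y_0=\lambda_0=0$, and (7) and (8) become

$$\begin{aligned}
x_{k+1}+\tau_kf'(x_{k+1})&=1-y_k+\tau_k\lambda_k,\\
y_{k+1}+\tau_k\lambda_{k+1}&=y_k+\tau_kf'(x_{k+1}),\qquad\lambda_{k+1}=q(y_k)y_{k+1}.
\end{aligned} \tag{21}$$

The function $\chi(y)=f'(1-y)-q(y)y$ has $\chi(0)=1$ and $\chi(1)\le0$. Its zeros correspond to the solutions of $T(b)=a$ through $b=a/(1+\kappa y^2)$. Let $y_*$ be its smallest positive zero, which corresponds to $b(a)$. Put $x_*=1-y_*$, $\lambda_*=f'(x_*)=q(y_*)y_*$ and $u_k=y_*-y_k$. We prove by induction that

$$y_k\ge0,\qquad\lambda_k\ge0,\qquad u_k>0,\qquad u_k+\tau_k(\lambda_*-\lambda_k)\ge0. \tag{22}$$

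This is clear for $k=0$. Assume it for $k$, and put $\pi_k=f'(x_{k+1})-\lambda_*$. By (21), $x_{k+1}>0$, so $y_{k+1},\lambda_{k+1}\ge0$. Also

$$x_{k+1}-x_*+\tau_k\pi_k=u_k-\tau_k(\lambda_*-\lambda_k)\le2u_k.$$

If $\pi_k>0$, then $x_{k+1}>x_*$ and $\pi_k<2(x_{k+1}-x_*)$. So in all cases $\pi_k<4u_k/(1+2\tau_k)$. Therefore

$$\omega_k:=u_{k+1}+\tau_k(\lambda_*-\lambda_{k+1})=u_k-\tau_k\pi_k>\frac{1-2\tau_k}{1+2\tau_k}\,u_k\ge0. \tag{23}$$

Since $q(y_k)\ge q(y_*)$, we have $\lambda_*-\lambda_{k+1}\le q(y_*)u_{k+1}$. Hence

$$u_{k+1}\ge\frac{\omega_k}{1+\tau_kq(y_*)}>0. \tag{24}$$

The last expression in (22), at index $k+1$, is a convex combination of $u_{k+1}$ and $\omega_k$. This completes the induction.

The singular values of $2\beta(A-B_{k+1})$ are

$$\frac{2\gamma ay_k^2}{1+\kappa y_k^2}\le\frac{2\gamma ay_*^2}{1+\kappa y_*^2}=\psi(b(a))\le c_1\sqrt\gamma.$$

So for $\alpha>c_1\sqrt\gamma$ the same induction gives $S_{k+1}=0$. This bound also proves the automatic statement in (c).

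If $\sum\tau_k<\infty$, the iterates converge by Proposition 3.1 and the $B$-step. By (23) and (24), $u_{k+1}\ge(1-C\tau_k)u_k$, and all $u_k$ are positive. Hence $y_\infty=\lim y_k<y_*$. The corresponding entry of $s_k$ tends to $\chi(y_\infty)>0$, which proves (a).

If $\sum\tau_k=\infty$, Theorem 3.2 gives $\chi(y_\infty)=0$. As $0\le y_\infty\le y_*$, we get $y_\infty=y_*$, which proves (b).

Under the assumptions of (c), $2\beta\|A-B^*\|_{l^*}<\alpha$. So $h(A-B)=\beta\|A-B\|^2$ near $B^*$, and $g$ is smooth there. The map $a\mapsto b(a)$ is strictly increasing, with $b(0)=0$. Thus all divided differences of $T$ at distinct eigenvalues of $\widehat{B^*}$ are positive. Also $T'(0)>0$. Finally $T'(b(a))\ge0$ because $b(a)$ is the largest solution, and equality is excluded by assumption.

By Lemma 4.1, both $\nabla^2_{ZZ}g$ and its Schur complement $\nabla^2\Phi_0$ are positive definite at the limit. Hence so is $\nabla^2g$. The limit is therefore a strict local minimizer of $g$, and so of $G$. Near it, (20) holds with the local minimum value, and $g$ grows quadratically. Together with (14), this gives the rate. □

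Part (a) also holds for the original schedule $\rho_k=1.1^k$ if $S_k=0$ for all $k$ and $\operatorname{rank}A<n$. Indeed, for $a=0$, (21) gives $1-y_k\ge\prod_i(1+2\tau_i)^{-1}>0$, whereas stationarity requires $y=1$. This concerns exact stationarity only; the remaining error may be numerically small.

## 5. CONCLUSION

The SCLA updates converge to a stationary point under a condition on the penalties alone, with the absolute threshold 2. For a fixed penalty, the worst-case iteration complexity over all data of a given size is $O(1/\epsilon)$, and this order is attained. The limit is the global minimizer in an exactly determined parameter region. For zero-initialized runs with no sparse errors it is, outside degenerate cases, a strict local minimizer.

Three questions remain open. The constant in (13) is not explicit, unlike the one in Theorem 3.2(a). We do not claim that 2 is the smallest valid threshold. Local minimality is not proved for general runs in which the sparse term is active.

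## References

[1] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[2] R. I. Boţ and D.-K. Nguyen. The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. *Math. Oper. Res.*, 45, 2020.

[3] D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. *Ann. Polon. Math.*, 127, 2021.

[4] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[5] W. Gao, D. Goldfarb, and F. E. Curtis. ADMM for multiaffine constrained optimization. *Optim. Methods Softw.*, 35, 2020.

[6] M. Hong, J. D. Lee, and M. Razaviyayn. Gradient primal-dual algorithm converges to second-order stationary solutions for nonconvex distributed optimization. arXiv:1802.08941, 2018.

[7] M. Hong, Z.-Q. Luo, and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.*, 26, 2016.

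[8] B. Jiang, T. Lin, S. Ma, and S. Zhang. Structured nonconvex and nonsmooth optimization: algorithms and iteration complexity analysis. *Comput. Optim. Appl.*, 72, 2019.

[9] H. Jiang, D. P. Robinson, R. Vidal, and C. You. A nonconvex formulation for low rank subspace clustering: algorithms and convergence analysis. *Comput. Optim. Appl.*, 70, 2018.

[10] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.*, 202, 2023.

[11] Z. Kang, C. Peng, and Q. Cheng. Robust subspace clustering via tighter rank approximation. arXiv:1510.08971, 2015.

[12] A. S. Lewis. The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.*, 2, 1995.

[13] S. Li, Z. Zhu, and Q. Li. Second-order KKT guarantees for Bregman ADMM in nonconvex and non-Lipschitz optimization. arXiv:2606.28307, 2026.

[14] H. Lin, J. Yang, S. Chen, and S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

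[15] S. Magnússon, P. C. Weeraddana, M. G. Rabbat, and C. Fischione. On the convergence of alternating direction Lagrangian methods for nonconvex structured optimization problems. arXiv:1409.8033, 2014.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] C. Peng, Z. Kang, H. Li, and Q. Cheng. Subspace clustering using log-determinant rank approximation. In *Proceedings of KDD*, 2015.

[18] A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.*, 30, 2020.

[19] R. Vidal and P. Favaro. Low rank subspace clustering (LRSC). *Pattern Recognition Letters*, 43, 2014.

[20] Y. Wang, W. Yin, and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.*, 78, 2019.

[21] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.
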